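\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,geometry,setspace}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}

\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\ep}{\varepsilon}
\newcommand{\one}{\boldsymbol 1}
\newcommand{\He}{\operatorname{He}}
\newcommand{\cP}{\mathcal P_p(\kappa)}

\title{\textbf{Network-Adaptive Instruments with Many Groups:\\ A Sharp Limit Set by the Order of Exclusion}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\onehalfspacing
\maketitle

\begin{abstract}
\noindent \citet{NX} estimate a spatial autoregressive model in which each of a fixed number of groups has its own unknown distance decay. We ask how fast the number of groups $\bar r$ may grow with the group size $n$. The answer depends on the number $p$ of moments of the disturbances from which the instrument is excluded; they assume $p=1$. Suppose that instruments are independent across strata with known means, and that each group is regularly identified. An estimator that thins the instruments and extrapolates then has mean squared error $O(N^{-1}+n^{-(p+1)})$, where $N=n\bar r$. We prove a matching minimax lower bound for the exponential kernel in generic paired designs, and in groups made of copies of almost any sufficiently large cell. The bound comes from exact observational equivalence with a Gaussian model. In these designs, root-$N$ estimation is possible if and only if $\bar r=O(n^p)$. Under mean exclusion the limit is of order $\sqrt N$ groups, and no estimator removes the incidental parameter bias of order $1/n$.
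\end{abstract}

\newpage

\section{Introduction}

Spillovers rarely travel the same distance in every market, village, or school. \citet{NX} allow for this by giving each group its own decay parameter in a spatial autoregressive (SAR) model with endogenous covariates. Their network-adaptive instrumental variables (NIV) need only be excluded from the conditional mean of the disturbance. They obtain root-$N$ inference on the common coefficients when the number of groups is fixed.

Many data sets have a different shape, such as several hundred villages with a hundred households in each. Every additional village brings another decay parameter, which creates an incidental parameter problem \citep{NS}. The question is how many groups can be added before root-$N$ estimation becomes impossible by any method.

Two literatures bear on this question. The first concerns spatial and network models. \citet{TKE} estimate a fixed number of decay parameters, and \citet{BH} recenter instruments using a known assignment design. \citet{HL} and \citet{WJ} show that peer effects on a known network become hard to estimate as degrees grow. The second literature corrects incidental parameter bias in panels. It includes jackknife methods \citep{HN,DJ} and corrections for GMM \citep{FL}. In our notation, \citet{BJW} allow $\bar r=o(n^p)$ in likelihood models by orthogonalizing to order $p$, and \citet{BJNW} construct such orthogonal moments in moment-condition models. These are sufficient conditions, which rest on a likelihood or on independent or mixing observations within a group. For discrete-choice panels, \citet{Ch} gives impossibility results at fixed length, and \citet{CFHN} bound how fast identified sets shrink. To our knowledge, no earlier work shows that a polynomial restriction on the number of groups is necessary under an exclusion restriction.

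This paper shows that the order of the exclusion restriction sets the limit. Say that exclusion holds to order $p$ if the moments of the disturbances up to order $p$ do not depend on the instruments. We obtain three results.
\begin{enumerate}
\item Suppose that the instruments have known means and are independent across strata, and that the NIV moments of each group satisfy uniform separation and moment conditions. A simple estimator then has bias $O(n^{-(p+1)/2})$ and variance $O(1/N)$, on any geometry. It needs no mixing condition, and the number of network powers does not grow with $\bar r$.
\item In two families of designs that meet these conditions, a model with independent Gaussian errors and random decays is observationally equivalent to models with every coefficient vector in a ball of radius $cn^{-(p+1)/2}$. The errors in those models have exactly Gaussian moments up to order $p$. One family satisfies the spectral identification conditions of \citet{NX} in every group. The other uses independent unit-level instruments and almost any cell of at least $\max(4,3p)$ points.
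\item In these designs the minimax mean squared error has exact order $N^{-1}+n^{-(p+1)}$. Root-$N$ estimation is therefore possible if and only if $\bar r=O(N^{p/(p+1)})$. In generic paired designs, adding the covariance assumption of \citet{NX} to mean exclusion leaves the limit at $\sqrt N$.
\end{enumerate}

Several ingredients are borrowed. The estimator combines the generalized jackknife \citep{SGO}, the idea of adding noise and extrapolating \citep{CS}, and the removal of own-observation terms \citep{AIK}. Its new element is a degree-counting argument that uses only the independence of the instruments. The lower bound starts from moment-matched priors \citep{LNS}, which ordinarily make two mixtures close. We make them equal by relabeling the decay parameters as a function of the errors. Exponents of the form $p/(p+1)$ also arise for functionals of finite smoothness \citep{KZ}, but the maps in our examples are analytic. The cross-ratio argument is due to \citet{NX}.

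Section~\ref{sec:model} gives the model, and Section~\ref{sec:thin} defines the estimator. Section~\ref{sec:id} proves observational equivalence under a high-level condition and verifies it in the two designs. Section~\ref{sec:est} gives the upper bound, inference, and the minimax rate. Section~\ref{sec:con} concludes. All proofs are in Appendix~\ref{app}.

\section{Model Setup}\label{sec:model}

There are $\bar r$ groups of size $n$, and $N=n\bar r$. We condition throughout on the observed distances $d_{ij}$. Under the information equivalence of \citet{NX}, this is the same as conditioning on the true network. The symmetric matrix $G_r(\theta)$ has zero diagonal and off-diagonal entries $K_\theta(d_{ij})$, where the kernel is smooth in the scalar $\theta$. With $G_{0r}=G_r(\theta_{0r})$, the model is
\begin{equation}\label{eq:model}
y_r=\rho_0G_{0r}y_r+X_r\beta_{10}+G_{0r}X_r\beta_{20}+\alpha_r\one+(I+\delta_0G_{0r})\ep_r .
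\end{equation}
The covariates $X_r$ and instruments $Z_r$ are $n\times k$ matrices, and $I-\rho_0G_{0r}$ is nonsingular. The $\alpha_r$ and $\theta_{0r}$ are unknown constants, and the law of $\ep_r$ may differ across groups. The target is $b_0=(\rho_0,\beta_{10}^\top,\beta_{20}^\top)^\top$.

We write $\eta=(b,\theta)$ for a candidate parameter of one group and $\eta_r=(b_0,\theta_{0r})$ for its true value. Both lie in a fixed compact box $\mathcal H\subset\RR^{2k+2}$. The integer $p\ge1$ is fixed. Positive constants $c$ and $C$ may change from line to line but do not depend on $n$, $\bar r$, or the group. We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the operator norm, and $\|\cdot\|_\nu$ for the $L^\nu$ norm. For a multi-index $a$, $|a|$ is its order.

\begin{assumption}[Design]\label{as:design}
Groups are independent. Each group is partitioned into known strata, and the blocks of rows of $Z_r$ that belong to different strata are independent. The mean $\EE Z_r$ is known.
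\end{assumption}

A stratum may be a single unit. The known mean removes the first estimation step of \citet{NX} and isolates the effect of having many decays.

\begin{assumption}[Exclusion of order $p$]\label{as:excl}
For some unknown affine map $\Pi_r$, $X_r=\Pi_r(Z_r)+V_r$. The entries of $Z_r,\ep_r,V_r$ have $2p$ finite moments. If $Q$ is a monomial of degree at most $p$ in the entries of $(\ep_r,V_r)$ that contains an entry of $\ep_r$, then $\EE[Q\mid Z_r]=\EE Q$.
\end{assumption}

For $p=1$ one may take $\Pi_r=0$, and the restriction is the network-conditional exclusion of \citet{NX}. For $p=2$, the instrument must also leave unchanged the covariances of the disturbances with each other and with the first-stage errors. The moments themselves are unknown. In particular, $\EE\ep_r$ may depend on the network, and $X_r$ may be endogenous.

\section{Thinned Network-Adaptive Instruments}\label{sec:thin}

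Fix a group and drop its index from the data. Let $R=Z-\EE Z$ have rows $R_i^\top$, let $J=I-\one\one^\top/n$, and put
\[
u(\eta)=J\{y-\rho G(\theta)y-X\beta_1-G(\theta)X\beta_2\}.
\]
For a fixed highest power $q$, stratum $h$ contributes the vector $\psi_h(\eta)$ with blocks
\[
\psi_{h,s}(\eta)=\sum_{i\in h}R_i\,[G(\theta)^su(\eta)]_i,\qquad s=0,\dots,q .
\]
The NIV moment of the group is $g(\eta)=n^{-1}\sum_h\psi_h(\eta)$, with mean $m(\eta)=\EE g(\eta)$. Assumption~\ref{as:excl} gives $m(\eta_r)=0$.

\begin{assumption}[Regular identification within groups]\label{as:reg}
Let $\nu=2k+p+2$. In every group:
\begin{enumerate}
\item[(i)] $\eta_r$ is at distance at least $c$ from the boundary of $\mathcal H$, and $|m(\eta)|\ge c|\eta-\eta_r|$ on $\mathcal H$.
\item[(ii)] For all $\eta\in\mathcal H$, all strata $h$, and $|a|\le p+2$,
\[
\|\partial^a\psi_h(\eta)\|_\nu\le C,\qquad \|\partial^a(g-m)(\eta)\|_\nu\le Cn^{-1/2}.
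\]
\end{enumerate}
\end{assumption}

Part (i) is a uniform, groupwise version of the global separation and rank conditions of \citet{NX}. Part (ii) says that sample moments fluctuate on the usual scale. It is the only restriction on dependence among the disturbances.

Deleting units, as a panel jackknife would, changes the network. We keep every unit and switch off instruments instead. For $l=1,\dots,p$, draw weights $W_h$ independently of each other and of the data, equal to $l$ with probability $1/l$ and to zero otherwise. Define
\[
g_l(\eta)=\frac1n\sum_hW_h\psi_h(\eta),\qquad
(\hat b_{r,l},\hat\theta_{r,l})\in\arg\min_{\eta\in\mathcal H}|g_l(\eta)|^2 ,
\]
with a measurable choice of minimizer. Let $\EE_W$ denote the average over the weights. The estimator is
\begin{equation}\label{eq:est}
\hat b=\frac1{\bar r}\sum_{r=1}^{\bar r}\hat b_r,\qquad
\hat b_r=\sum_{l=1}^p(-1)^{l-1}\binom pl\,\EE_W\hat b_{r,l}.
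\end{equation}
For $p=1$ this is the average of the groupwise NIV estimates. For larger $p$ it extrapolates to $l=0$. Since $\EE W_h^j=l^{j-1}$, the extrapolation deletes the terms of order at most $p$ in which a stratum appears more than once.

\section{Identification}\label{sec:id}

We prove the lower bound in a small submodel, so that it also applies to every larger model. Take $k=1$, $X_r=Z_r$, $\alpha_r=0$, and $\delta=-\rho$. All groups share one geometry and one known instrument distribution with finite support. Equation~\eqref{eq:model} becomes
\begin{equation}\label{eq:sub}
y=T_b(\theta)Z+\ep,\qquad T_b(\theta)=\{I-\rho G(\theta)\}^{-1}\{\beta_1I+\beta_2G(\theta)\}.
\end{equation}
The same data arise with $\delta=0$ and innovation $(I-\rho G)\ep$. That rewriting does not affect Assumptions~\ref{as:design}--\ref{as:reg}.

Let $0<\kappa\le1$. Call a conditional law of $\ep$ given $Z$ \emph{$(p,\kappa)$-Gaussian} if, for every value of $Z$,
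\begin{enumerate}
\item[(a)] its moments of order at most $p$ equal those of $\mathcal N(0,I_n)$, and
\item[(b)] it has a density $\Lambda$ relative to $\mathcal N(0,I_n)$ with $\int(\Lambda-1)^2\,d\mathcal N(0,I_n)\le\kappa^2$.
\end{enumerate}
Fix a closed ball $\mathcal B_0$ with center $b_*$ and an interval $\Theta_0=[\theta_-,\theta_+]$, both nondegenerate, whose product lies in the interior of $\mathcal H$. Let $\cP$ consist of the models \eqref{eq:sub} with independent groups, $b\in\mathcal B_0$, decays in $\Theta_0$, and $(p,\kappa)$-Gaussian errors in each group. Property (a) implies Assumption~\ref{as:excl}. Constants below do not depend on $\kappa$.

\subsection{Observational equivalence}

\begin{assumption}[No polynomial identity of degree $p$]\label{as:poly}
There is a continuously differentiable map $(b,\theta)\mapsto f_b(\theta)\in\RR^H$, not depending on $n$, with the following properties.
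\begin{enumerate}
\item[(i)] $T_b(\theta)Z=B_Zf_b(\theta)$ on $\mathcal B_0\times\Theta_0$, for an $n\times H$ matrix $B_Z$ with $\|B_Z\|\le C\sqrt n$.
\item[(ii)] No nonzero polynomial of degree at most $p$ vanishes on the curve $f_{b_*}(\Theta_0)$.
\end{enumerate}
\end{assumption}

A polynomial identity could be used to eliminate the decay, in the manner of functional differencing \citep{Bo}. Part (ii) rules this out at the orders that the exclusion restriction controls.

\begin{theorem}[Observational equivalence]\label{thm:equiv}
Suppose Assumption~\ref{as:poly} holds and $n\ge H$. Let $\pi_*$ be the uniform density on $\Theta_0$. There is $c>0$ such that, whenever
\[
|b-b_*|\le c\,\kappa\,n^{-(p+1)/2},
\]
there are a density $\pi_b$ on $\Theta_0$ and $(p,\kappa)$-Gaussian error laws $P_\theta$, $\theta\in\Theta_0$, for which the following two models give $(y,Z)$ the same distribution:
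\begin{enumerate}
\item[(I)] the coefficient is $b_*$, $\theta\sim\pi_*$, and $\ep\sim\mathcal N(0,I_n)$, with $\theta,Z,\ep$ independent;
\item[(II)] the coefficient is $b$, $\theta\sim\pi_b$ is independent of $Z$, and $\ep$ follows $P_\theta$.
\end{enumerate}
\end{theorem}

The equality is exact, so no number of groups can separate the two models. The idea is that one group reveals its decay only to within $n^{-1/2}$. We may therefore reassign decay labels on that scale, as a function of the realized errors, without touching the data. The reassignment changes the moments of the errors given the label. We choose it so that the first $p$ moments absorb the change in $b$. This perturbs the joint density by a relative amount of order $|b-b_*|n^{(p+1)/2}$.

\subsection{Paired designs with common eigenvectors}

From now on the examples use $K_\theta(d)=e^{-\theta d}$ with $\theta>0$, and we write $\gamma=\beta_2+\rho\beta_1$.

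In a \emph{paired design}, $n=8M$ and each group has $M$ pairs of each of four types. The members of a pair of type $t$ are at distance $d_t$, where $0<d_1<\dots<d_4$ are fixed. They are equally distant from each unit outside the pair. The remaining distances are arbitrary, provided that $G(\theta)$ has row sums at most one. The strata are the pairs, and pair $h$ receives instruments $(z_h,-z_h)$ for independent fair signs $z_h$. We take $q=3$ and any box $\mathcal H$ on which $|\rho|<1$ and $\gamma\ne0$.

For example, put members of different pairs $h,h'$ at distance $\Delta|h-h'|+(d_{t(h)}+d_{t(h')})/4$, with $\Delta$ a large constant. These are squared Euclidean distances, of a form similar to those in the simulations of \citet{NX}.

Each within-pair difference is an eigenvector of every $G(\theta)$, with eigenvalue $\lambda_t(\theta)=-e^{-\theta d_t}$. The corresponding eigenvalue of $T_b(\theta)$ is
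\begin{equation}\label{eq:f}
f_t(\eta)=\frac{\beta_1+\beta_2\lambda_t(\theta)}{1-\rho\lambda_t(\theta)}.
\end{equation}

\begin{proposition}[Paired designs]\label{prop:pair}
In a paired design, Assumptions~\ref{as:design}--\ref{as:reg} hold uniformly over $\cP$. Assumption~\ref{as:poly} holds if
\begin{equation}\label{eq:sidon}
\text{the sums }\textstyle\sum_ta_td_t,\text{ for }a\in\{0,1,\dots\}^4\text{ with }|a|\le p,\text{ are distinct.}
\end{equation}
\end{proposition}

Condition~\eqref{eq:sidon} always holds for $p=1$. For almost every $(d_1,\dots,d_4)$ it holds for all $p$. The proof also shows that the cross-ratio of the four eigenvalues is strictly monotone. Each group taken alone thus satisfies the hypotheses of the spectral identification theorem of \citet[Theorem~4.3]{NX}.

\subsection{Generic cells with independent instruments}

The phenomenon does not depend on pairing or on common eigenvectors. In a \emph{cell design}, each group consists of $n/L$ copies of a fixed cell of $L$ units, with zero weight between different cells. The instruments are independent fair signs, the strata are single units, and $q=L-1$.

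\begin{proposition}[Generic cells]\label{prop:cell}
Let $L\ge\max(4,3p)$, and let the $\binom L2$ distances in the cell be linearly independent over $\mathbb Q$. Suppose $\rho_*\ne0$ and $\gamma_*\ne0$. Then the following holds for every $\theta_*$ with $|\rho_*|\,\|G(\theta_*)\|<1$, outside a discrete set. If $\mathcal H$ is a sufficiently small box around $(b_*,\theta_*)$ and $n$ is sufficiently large, Assumptions~\ref{as:design}--\ref{as:reg} hold uniformly over $\cP$, and Assumption~\ref{as:poly} holds.
\end{proposition}

With $d_{ij}=|w_i-w_j|^2$, the independence condition holds for almost every configuration of $L$ points in any Euclidean space. Indeed, a nontrivial rational combination of the $d_{ij}$ is a nonzero polynomial in the points.

\subsection{Adding the covariance restriction}

To identify the disturbance parameters, \citet{NX} also assume that the innovations have covariance $\sigma^2I$ given the network. For $p\ge2$ this follows from property (a). Their restriction does not condition on $Z$, and it does not help when $p=1$.

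\begin{proposition}[Spherical innovations]\label{prop:cov}
Consider a paired design with $M\ge2$ in which \eqref{eq:sidon} holds with $p=2$. In Theorem~\ref{thm:equiv} with $p=1$, the laws $P_\theta$ can be chosen so that $\operatorname{Cov}(\ep\mid\theta)=I_n$ for every $\theta$.
\end{proposition}

\section{Estimation}\label{sec:est}

\subsection{Upper bound and feasible inference}

We return to the general model \eqref{eq:model}. Let $D_r=\partial m(\eta_r)$, and let $\iota_r$ be the $b$-block of $-(D_r^\top D_r)^{-1}D_r^\top g(\eta_r)$. This is the first-order term of the uncorrected NIV estimate in group $r$.

\begin{theorem}[Thinned NIV]\label{thm:upper}
Under Assumptions~\ref{as:design}--\ref{as:reg},
\[
|\EE\hat b_r-b_0|\le Cn^{-(p+1)/2},\qquad
\EE|\hat b-b_0|^2\le C\Big(\frac1N+\frac1{n^{p+1}}\Big),
\]
and
\begin{equation}\label{eq:lin}
\sqrt N\,\Big\|\hat b-b_0-\frac1{\bar r}\sum_r\iota_r\Big\|_2\le C\Big(\frac1{\sqrt n}+\sqrt{\frac{\bar r}{n^p}}\Big).
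\end{equation}
Suppose in addition that $\bar r\to\infty$, that $\bar r/n^p\to0$, and that $n\bar r^{-1}\sum_r\operatorname{Var}([\iota_r]_j)$ is bounded away from zero. Let $s_j^2$ be the sample variance of $[\hat b_1]_j,\dots,[\hat b_{\bar r}]_j$. Then $\sqrt{\bar r}\,[\hat b-b_0]_j/s_j\Rightarrow\mathcal N(0,1)$.
\end{theorem}

By \eqref{eq:lin}, the correction has no first-order cost in variance. Inference uses only the variation across groups, so no spatial covariance estimator is needed.

\subsection{The minimax rate}

\begin{theorem}[Sharp limit on the number of groups]\label{thm:minimax}
Consider a paired design satisfying \eqref{eq:sidon}, or a cell design as in Proposition~\ref{prop:cell}. For all sufficiently large $n$, all $\bar r\ge1$, all $\kappa\in(0,1]$, and each coordinate $b_j$ of $(\rho,\beta_1,\beta_2)$,
\begin{equation}\label{eq:minimax}
c\Big(\frac1N+\frac{\kappa^2}{n^{p+1}}\Big)
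\le\inf_{\tilde b_j}\sup_{\cP}\EE(\tilde b_j-b_j)^2
\le C\Big(\frac1N+\frac1{n^{p+1}}\Big),
\end{equation}
where the infimum is over all estimators. For fixed $\kappa$ and $n\to\infty$:
\begin{enumerate}
\item[(i)] An estimator with error $O_P(N^{-1/2})$ uniformly over $\cP$ exists if and only if $\bar r=O(n^p)$.
\item[(ii)] If $\liminf\bar r/n^p>0$, no estimator satisfies $\sqrt N(\tilde b_j-b_j)/\sigma\Rightarrow\mathcal N(0,1)$ uniformly over $\cP$ with bounded, nonrandom, model-dependent scales $\sigma>0$.
\end{enumerate}
In the setting of Proposition~\ref{prop:cov}, all conclusions for $p=1$ remain true when the class is restricted to $\operatorname{Cov}(\ep_r)=I_n$.
\end{theorem}

For $p=1,2,3$, the largest admissible number of groups has order $N^{1/2}$, $N^{2/3}$, and $N^{3/4}$. By Theorem~\ref{thm:upper}, the rate is the same over any larger class on which Assumptions~\ref{as:design}--\ref{as:reg} hold uniformly. Under mean exclusion, the uncorrected average of the groupwise estimates is already rate optimal.

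High-level limit assumptions for a fixed number of groups cannot move the threshold. If $\bar r/n^p\to\infty$, choose $\kappa\to0$ with $\kappa^2\bar r/n^p\to\infty$. By property (b), the law of any fixed number of groups then approaches the independent Gaussian model in total variation. Every convergence in probability or in distribution that holds in that model is inherited, including central limit theorems and consistency of covariance estimators. Yet $N$ times the minimax risk diverges.

\section{Conclusion}\label{sec:con}

With group-specific decays, each further moment from which the instrument is excluded permits one more power of $n$ in the number of groups. Thinning the instruments attains this limit under Assumptions~\ref{as:design}--\ref{as:reg}, and the paired and cell designs show that those assumptions permit nothing better.

The lower bound is a statement about designs that satisfy Assumption~\ref{as:poly}. Geometries with a polynomial identity, or with a reduced form of growing dimension, may allow more groups. The least favorable errors are slightly dependent across a whole group, so the bound does not conflict with corrections that assume independence or fast mixing. The upper bound takes the instrument mean as known and requires each group to be identified by itself. We leave the rate with an estimated mean open.

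\appendix
\section{Proofs}\label{app}

\begin{proof}[Proof of Theorem~\ref{thm:equiv}]
Put $\epsilon=|b-b_*|$.

\emph{Step 1: matching moments of the reduced form.} Let $\phi_b(\theta)=(f_b(\theta)^a)_{|a|\le p}$ and $\Gamma_b=\int\phi_b\phi_b^\top\pi_*$. By Assumption~\ref{as:poly}(ii), $\Gamma_{b_*}$ is nonsingular, so $\Gamma_b^{-1}$ is bounded for small $\epsilon$. Define
\[
\pi_b(\theta)=\pi_*\Big\{1+\phi_b(\theta)^\top\Gamma_b^{-1}\int(\phi_{b_*}-\phi_b)\pi_*\Big\}.
\]
Then $|\pi_b/\pi_*-1|\le C\epsilon$ and
\begin{equation}\label{eq:match}
\int Q(f_b)\,\pi_b=\int Q(f_{b_*})\,\pi_*\qquad\text{for every polynomial $Q$ of degree at most $p$.}
\end{equation}
Taking $Q=1$ shows that $\pi_b$ is a probability density. It does not depend on $Z$.

\emph{Step 2: relabeling.} Fix $Z$. Choose an $n\times H$ matrix $U$ with orthonormal columns whose span contains the range of $B_Z$. Put $\mu_b(\theta)=U^\top B_Zf_b(\theta)$ and $\mu_*=\mu_{b_*}$. Assumption~\ref{as:poly}(i) gives
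\begin{equation}\label{eq:mu}
|\mu_b|+|\mu_*|+|\mu_*'|\le C\sqrt n,\qquad|\mu_b-\mu_*|\le C\epsilon\sqrt n .
\end{equation}
Let $\varphi$ be the standard normal density on $\RR^H$ and put $v=U^\top y$. In model (I), $(\theta,v)$ has density $\pi_*\varphi(v-\mu_*(\theta))$. The remainder $(I-UU^\top)y$ is an independent standard normal vector on the orthogonal complement. We keep this remainder and change only the law of $(\theta,v)$.

Let $\He_a$ be the Hermite polynomials on $\RR^H$, so that $\EE\He_a(x+\xi)=x^a$ for $\xi\sim\varphi$. Choose smooth functions $\zeta_a$, $|a|\le p$, supported in the unit ball, such that $\int\zeta_a\He_{a'}=1\{a=a'\}$ for $|a'|\le p$. To obtain them, multiply a nonnegative bump function by the polynomial basis dual to $(\He_a)$ in the inner product that the bump defines. Set
\begin{align*}
A_a(\theta)&=\int_{\theta_-}^\theta\Big[\pi_b(\vartheta)\{\mu_b(\vartheta)-\mu_*(\theta)\}^a-\pi_*\{\mu_*(\vartheta)-\mu_*(\theta)\}^a\Big]d\vartheta,\\
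\Psi(\theta,v)&=\sum_{|a|\le p}A_a(\theta)\,\zeta_a(v-\mu_*(\theta)),\\
F(\theta,v)&=\pi_*\varphi(v-\mu_*(\theta))+\partial_\theta\Psi(\theta,v).
\end{align*}
The function $F$ will be the density of $(\theta,v)$ in model (II).

\emph{Step 3: $F$ is positive and leaves the data unchanged.} By \eqref{eq:mu}, the integrand of $A_a$ and its derivative in $\theta$ are bounded by $C\epsilon n^{|a|/2}$. Hence $|A_a|+|A_a'|\le C\epsilon n^{p/2}$. Differentiating $\zeta_a(v-\mu_*(\theta))$ contributes one further factor $\sqrt n$. Since $\varphi$ is bounded below on the unit ball,
\begin{equation}\label{eq:ratio}
\Big|\frac{F(\theta,v)}{\pi_*\varphi(v-\mu_*(\theta))}-1\Big|\le C\epsilon n^{(p+1)/2}.
\end{equation}
Thus $F>0$ when the constant $c$ in the theorem is small.

Clearly $A_a(\theta_-)=0$. Applying \eqref{eq:match} to $Q(f)=\{U^\top B_Zf-\mu_*(\theta_+)\}^a$ gives $A_a(\theta_+)=0$. Therefore $\int\partial_\theta\Psi(\theta,v)\,d\theta=0$ for every $v$. So $F$ is a probability density, and $y$ given $Z$ has the same law as in model (I).

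\emph{Step 4: the conditional moments.} For every $\theta$ and every polynomial $Q$ of degree at most $p$,
\begin{equation}\label{eq:flux}
\int Q(v)\Psi(\theta,v)\,dv=\int_{\theta_-}^\theta\Big[\pi_b(\vartheta)\,\EE Q(\mu_b(\vartheta)+\xi)-\pi_*\EE Q(\mu_*(\vartheta)+\xi)\Big]d\vartheta .
\end{equation}
Indeed, both sides equal $A_a(\theta)$ when $Q=\He_a(\cdot-\mu_*(\theta))$, and for each $\theta$ these polynomials form a basis. Now hold $Q$ fixed and differentiate \eqref{eq:flux} in $\theta$. This gives
\[
\int Q(v)F(\theta,v)\,dv=\pi_b(\theta)\,\EE Q(\mu_b(\theta)+\xi).
\]
Taking $Q=1$ shows that $\theta$ has density $\pi_b$ for every $Z$, so $\theta$ is independent of $Z$. Moreover, given $(\theta,Z)$, the vector $v-\mu_b(\theta)$ has standard normal moments up to order $p$. Define
\[
\ep=y-T_b(\theta)Z=U\{v-\mu_b(\theta)\}+(I-UU^\top)y ,
\]
and let $P_\theta$ be its conditional law. The two summands are independent given $(\theta,Z)$, so property (a) holds.

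\emph{Step 5: the likelihood ratio.} By \eqref{eq:ratio} and Step 1, uniformly in $(\theta,v)$,
\[
\Lambda=\frac{F(\theta,v)}{\pi_b(\theta)\varphi(v-\mu_b(\theta))}
=\{1+O(\epsilon n^{(p+1)/2})\}\,\frac{\varphi(v-\mu_*(\theta))}{\varphi(v-\mu_b(\theta))}.
\]
Under $\mathcal N(\mu_b,I_H)$, the last ratio has mean one and variance $\exp(|\mu_b-\mu_*|^2)-1\le C\epsilon^2n$. Hence $\|\Lambda-1\|_2\le C\epsilon n^{(p+1)/2}$, which is at most $\kappa$ for small $c$.
\end{proof}

The next lemma is used for both designs. Its injectivity claim is the argument of \citet{NX}.

\begin{lemma}\label{lem:cross}
Let $\lambda_1(\theta),\dots,\lambda_4(\theta)$ be smooth and pairwise distinct, and suppose that
\[
\chi=\frac{(\lambda_1-\lambda_2)(\lambda_3-\lambda_4)}{(\lambda_1-\lambda_3)(\lambda_2-\lambda_4)}
\]
has a nonvanishing derivative. On a box where $\gamma\ne0$ and all $1-\rho\lambda_t\ne0$, the map $\eta\mapsto(f_1,\dots,f_4)$ defined by \eqref{eq:f} is injective and has an injective differential.
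\end{lemma}

\begin{proof}
We have $f_s-f_t=\gamma(\lambda_s-\lambda_t)/\{(1-\rho\lambda_s)(1-\rho\lambda_t)\}$. The cross-ratio of the $f_t$ therefore equals $\chi(\theta)$ and determines $\theta$. Three values then determine the fractional linear map in \eqref{eq:f}, and hence $b$.

If $df=0$, the same identity gives $d\theta=0$. Differentiating $(1-\rho\lambda_t)f_t=\beta_1+\beta_2\lambda_t$ then shows that the quadratic
\[
(d\beta_1+\lambda\,d\beta_2)(1-\rho\lambda)+\lambda(\beta_1+\beta_2\lambda)\,d\rho
\]
vanishes at four values of $\lambda$. Its coefficients give $d\beta_1=0$, $d\beta_2=-\beta_1d\rho$, and $\gamma\,d\rho=0$. Thus $db=0$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:pair}]
Assumptions~\ref{as:design} and \ref{as:excl} are immediate. In the submodel \eqref{eq:sub},
\begin{equation}\label{eq:u}
u(\eta)=J\{I-\rho G(\theta)\}\big[\{T_{b_0}(\theta_{0r})-T_b(\theta)\}Z+\ep\big].
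\end{equation}
For a pair $h=\{i,i'\}$ of type $t$, this gives
\[
\psi_{h,s}(\eta)=\lambda_t(\theta)^s\{1-\rho\lambda_t(\theta)\}\big[2\{f_t(\eta_r)-f_t(\eta)\}+z_h(\ep_i-\ep_{i'})\big].
\]
Under independent Gaussian errors, the bounds in Assumption~\ref{as:reg}(ii) therefore hold in $L^{2\nu}$. The function $m$ is unchanged under $(p,\kappa)$-Gaussian errors. Since $\|\Lambda\|_2\le2$, the Cauchy--Schwarz inequality gives the bounds in $L^\nu$ throughout $\cP$.

Next,
\[
m_s(\eta)=\frac14\sum_{t=1}^4\lambda_t(\theta)^s\{1-\rho\lambda_t(\theta)\}\{f_t(\eta_r)-f_t(\eta)\},\qquad s=0,\dots,3 .
\]
The Vandermonde matrix $(\lambda_t^s)$ is uniformly invertible on $\mathcal H$, so $|m(\eta)|\ge c|f(\eta)-f(\eta_r)|$. With $x_{st}=(d_t-d_s)/2$,
\[
\chi(\theta)=\frac{\sinh(\theta x_{12})\sinh(\theta x_{34})}{\sinh(\theta x_{13})\sinh(\theta x_{24})}.
\]
The function $x\mapsto x\coth(\theta x)$ is strictly increasing on $(0,\infty)$, and $x_{12}<x_{13}$ and $x_{34}<x_{24}$. Hence $(\log\chi)'<0$. By Lemma~\ref{lem:cross} and compactness, $|f(\eta)-f(\eta')|\ge c|\eta-\eta'|$ on $\mathcal H$. This proves Assumption~\ref{as:reg}(i).

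For Assumption~\ref{as:poly}(i), let column $t$ of $B_Z$ equal $Z$ on the pairs of type $t$ and zero elsewhere. These columns are orthogonal with squared norm $n/4$. For part (ii), the monomials $\prod_t(f_t-\beta_1)^{a_t}$ at $b_*$ are analytic in $\theta>0$. As $\theta\to\infty$ they are asymptotic to $(-\gamma)^{|a|}\exp(-\theta\sum_ta_td_t)$. The rates are distinct by \eqref{eq:sidon}, so the monomials with $|a|\le p$ are linearly independent on every interval.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cell}]
Assumptions~\ref{as:design} and \ref{as:excl} are immediate. In this proof, $G$ and $T$ denote the $L\times L$ matrices of one cell. Exponentials with distinct rates are linearly independent, so the weights $e^{-\theta d_{ij}}$ are algebraically independent on every interval.

\emph{Assumption~\ref{as:poly}.} Let $f_b(\theta)$ list the entries of $T_b(\theta)$ on and above the diagonal. Part (i) holds because $Z$ is bounded. For part (ii), note that $T=-(\beta_2/\rho)I+(\gamma/\rho)(I-\rho G)^{-1}$. If (ii) failed, a nonzero polynomial $Q$ of degree $j\le p$ would vanish at $\{I-\rho_*G(\theta)\}^{-1}$ for all $\theta\in\Theta_0$. Clearing denominators and using algebraic independence, we would get
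\begin{equation}\label{eq:recip}
Q(S^{-1})=0\quad\text{for every invertible symmetric $S$ with unit diagonal.}
\end{equation}

For $K\in\RR^{L\times p}$ of full rank, let $P_K$ project onto the orthogonal complement of its columns. The diagonal of $P_K\operatorname{Diag}(x)P_K$ is $(P_K\circ P_K)x$, where $\circ$ is the entrywise product. Partition the cell into $p$ sets of size at least three, and let $K_0$ have their indicators as columns. Then $P_{K_0}\circ P_{K_0}$ is block diagonal, and its block on a set of size $s$ is $(1-2/s)I+s^{-2}\one\one^\top$. This block is invertible and maps $\frac{s}{s-1}\one$ to $\one$.

By continuity, for $K$ near $K_0$ and small $t>0$ there is a vector $x$ with entries at least $1/2$ such that
\[
S_t=P_K\operatorname{Diag}(x)P_K+t\,(KK^\top)^+
\]
has unit diagonal. Here $+$ denotes the Moore--Penrose inverse. The two summands act on complementary orthogonal subspaces, and the first has eigenvalues at least $1/2$ on its subspace. Hence $tS_t^{-1}\to KK^\top$ as $t\to0$.

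Let $Q_j$ be the leading homogeneous part of $Q$. Multiplying \eqref{eq:recip} by $t^j$ and letting $t\to0$ gives $Q_j(KK^\top)=0$ for $K$ near $K_0$, and hence for all $K$. In particular, $Q_j(\sum_{i\le j}s_iv_iv_i^\top)=0$ for all $s_i\ge0$ and $v_i\in\RR^L$. The coefficient of $s_1\cdots s_j$ shows that the symmetric multilinear form of $Q_j$ vanishes on matrices $v_iv_i^\top$. These span the symmetric matrices, so $Q_j=0$, a contradiction.

\emph{Assumption~\ref{as:reg}(ii).} We use the inequalities of \citet{Wh}. For independent centered variables with bounded moments of all orders, every $L^\nu$ norm of a linear form, or of a centered quadratic form, is at most a constant times the Euclidean norm of its coefficients. By \eqref{eq:u}, each entry of $\partial^a\psi_i$ is $Z_i$ times a linear form in $(Z,\ep)$ with coefficient norm $O(1)$. Each entry of $\partial^a(g-m)$ is a centered quadratic form with coefficient norm $O(n^{-1/2})$. This proves the bounds for Gaussian errors, and they pass to $\cP$ as in the preceding proof.

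\emph{Assumption~\ref{as:reg}(i).} Since $I-J$ has rank one, \eqref{eq:u} gives
\begin{equation}\label{eq:trace}
m_s(\eta)=\frac1L\operatorname{tr}\big[G(\theta)^s\{I-\rho G(\theta)\}\{T_{b_0}(\theta_{0r})-T_b(\theta)\}\big]+O\Big(\frac{|\eta-\eta_r|}n\Big).
\end{equation}
The eigenvalues of a real analytic family of symmetric matrices can be labeled analytically \citep[Section~II.6]{Ka}. Call those of $G(\theta)$ $\lambda_1,\dots,\lambda_L$. Their discriminant is a nonzero polynomial in the weights, because a path has simple eigenvalues. They are therefore distinct outside a discrete set.

As $\theta\to\infty$, the matrix $e^{\theta\min d_{ij}}G(\theta)$ tends to the adjacency matrix of a single edge. Order the branches so that the first four, rescaled in this way, tend to $1,-1,0,0$. Their cross-ratio $\chi$ tends to zero but is not identically zero. So $\chi'\ne0$ outside a discrete set.

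Choose $\theta_*$ outside both discrete sets, and define $f_t$ by \eqref{eq:f} for these eigenvalues. At $\eta=\eta_r=(b_*,\theta_*)$, the differential in $\eta$ of the trace term in \eqref{eq:trace} is $-L^{-1}\sum_t\lambda_t^s(1-\rho\lambda_t)\,df_t$, for $s=0,\dots,L-1$. It is injective by Vandermonde invertibility and Lemma~\ref{lem:cross}. The trace term is smooth in $(\eta,\eta_r)$ and vanishes when $\eta=\eta_r$. Its norm is thus at least $c|\eta-\eta_r|$ on a small box, and this dominates the remainder for large $n$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:cov}]
Follow the proof of Theorem~\ref{thm:equiv} with $p=1$, but match polynomials of degree two in Step 1. Take $U=B_Z/\sqrt{n/4}$, so that $F$ does not depend on $Z$. For each type $t$, put
\[
E_t(\theta)=\int_{\theta_-}^\theta\int\big[\{v_t-\mu_{b,t}(\vartheta)\}^2-1\big]F(\vartheta,v)\,dv\,d\vartheta .
\]
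Step 5 gives $|E_t|+|E_t'|\le C\epsilon n$. The law of $v$ is that of model (I), and $\EE[v\mid\theta]=\mu_b(\theta)$. Hence $E_t(\theta_+)=\int\pi_*\mu_{*,t}^2-\int\pi_b\mu_{b,t}^2=0$.

For a pair $h=\{i,i'\}$, let $e_h=z_h(\ep_i-\ep_{i'})/\sqrt2$. The sum of the $e_h^2$ over type $t$ is $\{v_t-\mu_{b,t}(\theta)\}^2+S_t$, where $S_t$ is their sum of squares about the type mean. The $S_t$ are functions of $(I-UU^\top)y$ and are independent $\chi^2_{M-1}$ variables. With $s_0$ their median, define
\[
\omega(S)=\operatorname{sign}(S-s_0)\big/\EE|S_t-s_0| .
\]
Then $\EE\omega(S_t)=0$ and $\EE S_t\omega(S_t)=1$. The central limit theorem gives $|\omega|\le Cn^{-1/2}$.

Relative to Lebesgue measure in $(\theta,v)$ and the Gaussian law of $(I-UU^\top)y$, replace $F$ by
\[
F(\theta,v)-\sum_{t=1}^4\omega(S_t)\,\partial_\theta\big\{E_t(\theta)\,\zeta_0(v-\mu_*(\theta))\big\}.
\]
The new term is bounded by $C\epsilon n\,\varphi(v-\mu_*(\theta))$, so positivity and property (b) persist. It integrates to zero over $\theta$, so the law of the data is unchanged. It is even and has mean zero in $(I-UU^\top)y$, so the law of $(\theta,v)$ and property (a) are unchanged.

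Since $\int\zeta_0=1$, the new term lowers $\pi_b(\theta)\EE[S_t\mid\theta]$ by $E_t'(\theta)$. This offsets the excess variance of $v_t$, and the sum of the $e_h^2$ over type $t$ now has conditional mean $M$. By exchangeability within types, $\EE[e_h^2\mid\theta]=1$. The law of $(e_h)$ does not depend on $Z$, so the differences $z_he_h$ are uncorrelated. The normalized pair sums remain independent standard normals, independent of the differences. Thus $\operatorname{Cov}(\ep\mid\theta)=I_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Fix a group and $l\le p$.

\emph{Step 1: uniform fluctuations.} Conditional on the data, $\partial^a(g_l-g)=n^{-1}\sum_h(W_h-1)\partial^a\psi_h$ is a sum of independent centered terms. The Marcinkiewicz--Zygmund and Minkowski inequalities bound its $L^\nu$ norm by $Cn^{-1}(\sum_h\|\partial^a\psi_h\|_\nu^2)^{1/2}\le Cn^{-1/2}$. Put
\[
\tau=\max_{|a|\le p+1}\,\sup_{\mathcal H}|\partial^a(g_l-m)|.
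\]
Since $\nu>\dim\mathcal H$, Morrey's inequality gives $\sup_{\mathcal H}|f|^\nu\le C\int_{\mathcal H}(|f|^\nu+|\nabla f|^\nu)$ for smooth $f$. With Assumption~\ref{as:reg}(ii), it follows that $\|\tau\|_\nu\le Cn^{-1/2}$.

Write $\hat\eta$ for the minimizer and $\hat x=\hat\eta-\eta_r$. We have $|g_l(\hat\eta)|\le|g_l(\eta_r)|\le\tau$. Hence $c|\hat x|\le|m(\hat\eta)|\le2\tau$, and so
\begin{equation}\label{eq:rate}
\|\hat b_r-b_0\|_\nu\le Cn^{-1/2}.
\end{equation}

\emph{Step 2: a polynomial expansion.} Let $\bar m(x)$ and $w(x)$ be the Taylor polynomials of degree $p$ of $m$ and $g_l-m$ at $\eta_r$. Identify $w$ with its coefficient vector, so that $|w|\le C\tau$. Define the polynomial map
\[
\Phi(x,w)=\{\partial(\bar m+w)(x)\}^\top(\bar m+w)(x).
\]
Its coefficients are bounded, $\Phi(0,0)=0$, and $\partial_x\Phi(0,0)=D_r^\top D_r\succeq c^2I$. On a neighborhood of uniform size, the implicit function theorem gives a unique root $x(w)$ with uniformly bounded derivatives, and $|x-x(w)|\le C|\Phi(x,w)|$ there.

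Let $P$ be the Taylor polynomial of degree $p$ of $x(\cdot)$ at zero. It is nonrandom and does not depend on $l$. If $w(0)=0$, then $\Phi(0,w)=0$ and so $x(w)=0$. Hence every monomial of $P$ contains a coordinate of $w(0)=g_l(\eta_r)$.

When $\tau$ is below a small constant, $\hat\eta$ is interior and $\partial g_l(\hat\eta)^\top g_l(\hat\eta)=0$. Replacing $g_l$ by $\bar m+w$ changes the first factor by $O(\tau^p)$ and the second by $O(\tau^{p+1})$. The factors themselves are $O(1)$ and $O(\tau)$. Thus $\Phi(\hat x,w)=O(\tau^{p+1})$, and
\begin{equation}\label{eq:expand}
|\hat x-P(w)|\le C\tau^{p+1},\qquad
|\hat x+(D_r^\top D_r)^{-1}D_r^\top g_l(\eta_r)|\le C\tau^2 .
\end{equation}
Both bounds also hold for larger $\tau$, because $|\hat x|\le C\tau$ and $|P(w)|\le C(\tau+\tau^p)$.

\emph{Step 3: the mean of $P(w)$ is a polynomial in $l$.} By Step 2, $P(w)$ is a linear combination, with nonrandom coefficients free of $l$, of products
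\[
\prod_{i=1}^j\partial^{a_i}g_l(\eta_r),\qquad1\le j\le p,\quad a_1=0 .
\]
Here each factor stands for one coordinate. Since $\EE W_h^i=l^{i-1}$, such a product has mean
\[
n^{-j}\sum_{h_1,\dots,h_j}l^{\,j-\#\{h_1,\dots,h_j\}}\;\EE\prod_{i=1}^j\partial^{a_i}\psi_{h_i}(\eta_r).
\]
This is a polynomial in $l$ of degree at most $p-1$. Its constant term comes from distinct strata $h_1,\dots,h_j$.

\emph{Step 4: the constant term is zero.} Both $y$ and $X$ are affine in $(Z,\ep,V)$. So $\partial^a\psi_h(\eta_r)$ is a sum of entries of $R$ from stratum $h$, each multiplied by an affine function of $(Z,\ep,V)$. For $a=0$ that function is linear in $\ep$ alone, because $u(\eta_r)=J(I+\delta_0G_{0r})\ep$. For distinct strata, the product in Step 3 is therefore a linear combination of terms
\[
R^{(1)}\cdots R^{(j)}\;Q_1(Z)\;Q_2(\ep,V).
\]
Here $R^{(i)}$ is an entry of $R$ from stratum $h_i$, the monomial $Q_1$ has degree at most $j-1$, and the monomial $Q_2$ has degree at most $j$ and contains an entry of $\ep$.

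By Assumption~\ref{as:excl}, conditioning on $Z$ replaces $Q_2$ by a constant. The monomial $Q_1$ involves at most $j-1$ strata, so it misses some $h_i$. The factor $R^{(i)}$ is then independent of all the remaining factors and has mean zero. Every such term has mean zero.

\emph{Step 5: conclusion.} The sum $\sum_{l=1}^p(-1)^{l-1}\binom pl\,l^i$ equals one for $i=0$ and zero for $1\le i\le p-1$. By Steps 3 and 4, the combination \eqref{eq:est} removes $\EE P(w)$. The first bound in \eqref{eq:expand} then gives the bias bound. Independence across groups and \eqref{eq:rate} give the bound on the mean squared error.

Since $\EE_Wg_l=g$ and $\nu\ge4$, the second bound in \eqref{eq:expand} gives $\|\hat b_r-b_0-\iota_r\|_2\le C/n$. These remainders are independent and have means $O(n^{-(p+1)/2})$, which proves \eqref{eq:lin}.

Finally, the variables $\sqrt n\,\iota_r$ are independent and centered, with bounded fourth moments. Lyapunov's theorem applies to their sum. Chebyshev's inequality and the remainder bound give $ns_j^2-n\bar r^{-1}\sum_r\operatorname{Var}([\iota_r]_j)\to0$ in probability. The studentized limit follows.
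\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:minimax}]
The upper bound follows from Theorem~\ref{thm:upper} and Propositions~\ref{prop:pair} and \ref{prop:cell}.

For the term $1/N$, use Gaussian errors and one common decay. By Assumption~\ref{as:poly}(i), the Kullback--Leibler divergence between the samples at $b$ and $b_*$ is at most $CN|b-b_*|^2$. Moving coordinate $j$ by $cN^{-1/2}$ keeps the total variation distance below $1/2$, so the risk is at least $c/N$.

For the other term, let $b$ differ from $b_*$ by $+\epsilon$ in coordinate $j$, with $\epsilon=c\kappa n^{-(p+1)/2}$. Draw the decays independently across groups as in models (I) and (II) of Theorem~\ref{thm:equiv}. Conditional on the decays, both models belong to $\cP$. The two mixtures give the whole sample the same law. Under that law, every estimator satisfies
\[
\EE(\tilde b_j-b_{*j})^2+\EE(\tilde b_j-b_{*j}-\epsilon)^2\ge\epsilon^2/2 .
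\]
So some model in $\cP$ has risk at least $\epsilon^2/4$, which proves \eqref{eq:minimax}.

In the same way, some model has error at least $\epsilon/2$ with probability at least $1/2$. Since $\sqrt N\epsilon=c\kappa\sqrt{\bar r/n^p}$, this proves the necessity in (i). Sufficiency follows from the upper bound.

For (ii), suppose that such an estimator exists, with $\sigma\le C$, and consider the event $\{\tilde b_j\le b_{*j}\}$. Under the first mixture its probability tends to $1/2$. Under the second it is at most $\Pr\{\mathcal N(0,1)\le-\sqrt N\epsilon/C\}+o(1)$, which stays below $1/2$ by a fixed amount. This contradicts the equality of the mixtures.

The last claim follows by using the error laws of Proposition~\ref{prop:cov} in model (II).
\end{proof}

\end{document}
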